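\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dist}{\operatorname{dist}}

\title{Standard Transformers of Fixed Depth and Head Number Saturate at Smoothness $\Theta\big(LK^{1+2/(dn)}H^{2/(dn)}\big)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai and Sun proved that Transformers with softmax attention and ReLU feedforward blocks approximate functions in $C^{s,\lambda}([0,1]^{d\times n})$ to accuracy $\epsilon$ with $\mathcal O(\epsilon^{-dn/\gamma})$ parameters, where $\gamma=s+\lambda$. Their networks become deeper as $\epsilon$ decreases. We ask for which $\gamma$ this rate survives when the number $K$ of attention layers, the number $H$ of heads per layer, the head size and the feedforward depth $L$ are all fixed. We show that there is always a finite threshold, however large the weights and the hidden dimensions are. For fixed $d$, $n\ge2$ and head size, the threshold has order $LK^{1+2/(dn)}H^{2/(dn)}$ once $K\ge5$ and $KH\ge9dn$. We also determine its dependence on $d$ and $n$ up to absolute constants. In particular, five attention layers suffice for every smoothness, and the number of heads they need is of the order of the square root of the number of Taylor coefficients. Least squares regression has a threshold of the same order. Below it the minimax rate is attained up to a logarithm. Above it the worst-case in-sample error is larger by a power of the sample size, for every choice of width.
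\end{abstract}

\section{Introduction}

\subsection{Background}

An approximation method \emph{saturates} if its rate stops improving once the target is smooth enough. Splines of fixed degree are the classical example. ReLU feedforward neural networks (FNNs) of fixed depth are another. With $\Lambda$ hidden layers of width $W$, the uniform error on a nonlinear $C^2$ function is at least of order $W^{-2\Lambda}$ \cite[Theorem 6]{yarotsky}; see \cite{safran,petersen} for integral norms. The depth must therefore grow at least linearly with the smoothness to be exploited. FNNs with smooth activations do not have this limitation \cite{mhaskar,liu}.

The standard Transformer \cite{vaswani} contains both kinds of nonlinearity: many ReLU neurons and comparatively few softmax heads. Its universality goes back to \cite{yun}, and rates for H\"older smoothness at most one appear in \cite{jiao,he,shi}. Lai and Sun \cite{laisun} treated every smoothness $\gamma=s+\lambda$. They reach accuracy $\epsilon$ on $[0,1]^{d\times n}$ with $\mathcal O(\epsilon^{-dn/\gamma})$ parameters, and they deduce the minimax regression rate up to a factor $(\log m)^2$. They describe their network by a \emph{size tuple} and a \emph{dimension vector}, and two entries of the size tuple stand out. The last feedforward block has depth of order $\log(1/\epsilon)$, and the number of heads is proportional to the number $\binom{s+dn}{dn}$ of Taylor coefficients. De Feo \cite{defeo} obtains arbitrary smoothness at fixed depth when the feedforward activation is smooth.

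The lower bounds we know for Transformers do not say whether either entry has to grow. The bound of \cite{he} is a VC-dimension bound for a whole H\"older ball of smoothness at most one. The bound of \cite{yu} concerns one attention layer with bounded weights. The argument for FNNs relies on piecewise linearity, which fails here, since a single head can approximate an exponential to any accuracy. This leads to our first question.

\textit{If the depths and the head numbers in the size tuple are fixed, does a standard Transformer saturate, and at what smoothness?}

A slower approximation rate need not harm an estimator, because the width can be increased to compensate. This leads to our second question.

\textit{Beyond that smoothness, can least squares still reach the minimax rate for some choice of width?}

\subsection{Main Results}

We use the architecture of \cite{laisun}. An embedding layer is a map $\bs X\mapsto\bs W_{EB}\bs X+\bs B_{EB}$. A feedforward block of depth $L$ applies one ReLU network with $L-1$ hidden layers to every column. Its hidden layers may differ in size. A self-attention layer with $H$ heads of size $S$ is a map
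\[
\bs Z\mapsto \bs Z+\sum_{h=1}^H\bs W_O^{(h)}\bs W_V^{(h)}\bs Z\,\sigma_S\big(\bs Z^\top\bs W_K^{(h)\top}\bs W_Q^{(h)}\bs Z\big),
\]
where $\bs W_V^{(h)},\bs W_K^{(h)},\bs W_Q^{(h)}$ have $S$ rows and $\sigma_S$ is the column-wise softmax. We write $\sigma_R(x)=\max\{x,0\}$. A Transformer $\bs T:\R^{d\times n}\to\R^{d\times n}$ of length $K$ is a composition
\[
\bs T=\bs{\mathcal F}_{FF}^{(K)}\circ\bs{\mathcal F}_{SA}^{(K)}\circ\cdots\circ\bs{\mathcal F}_{FF}^{(1)}\circ\bs{\mathcal F}_{SA}^{(1)}\circ\bs{\mathcal F}_{FF}^{(0)}\circ\bs{\mathcal F}_{EB}.
\]
Its dimension vector lists the numbers of rows of the matrices passed between these layers. Its \emph{width} is the size of its largest hidden ReLU layer.

We say that $\bs T$ has \emph{shape} $(K,L,H,S)$ if every feedforward block has depth $L\ge2$ and each of the $K\ge1$ attention layers has $H$ heads of size $S$. A shape places no restriction on the width, the dimension vector or the weights.

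Throughout, $n\ge2$ and $N:=dn$, and we identify $\R^{d\times n}$ with $\R^N$. For $s\in\mathbb N_{\ge0}$ and $0<\lambda\le1$, we let $C^{s,\lambda}$ be the usual H\"older space on $[0,1]^N$ and put $\gamma=s+\lambda$. The truncation function is $f_{tr}(x)=\max\{\min\{x,1\},-1\}$. Finally,
\[
\kappa(P):=\min\left\{k\ge1:\binom{k+N}{N}>P\right\}
\]
is the least positive degree at which polynomials in $N$ variables have more than $P$ coefficients. For fixed $N$, we have $\kappa(P)\sim(N!\,P)^{1/N}$ as $P\to\infty$.

Our first theorem shows that every shape saturates, and that a single polynomial is enough to detect this.

\begin{theorem}\label{thm:lower}
Fix a shape $(K,L,H,S)$ and put
\[
k:=\kappa\big(12N(KHS)^2\big),\qquad \overline\rho:=(K+1)(L-1)\,k.
\]
For almost every polynomial $\varphi$ of degree at most $k$, there is $c>0$ such that for all $W\ge1$, every Transformer $\bs T$ of this shape and of width at most $W$ satisfies
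\[
\|T_{11}-\varphi\|_{L^1([0,1]^{d\times n})}\ge c\,W^{-\overline\rho}.
\]
The same bound holds with $f_{tr}\circ T_{11}$ in place of $T_{11}$.
\end{theorem}

The exponent is the number of hidden ReLU layers times a degree determined by the heads. The next theorem attains a product of the same form.

\begin{theorem}\label{thm:upper}
Fix a shape $(K,L,H,S)$ and integers $\ell\ge1$, $r\ge0$ with $K\ge3\ell+2$ and $\ell H\ge N$. If $r\ge1$, assume also that
\begin{equation}\label{eq:heads}
\ell H\ge2(N+1)^6\binom{r+N}{N}^{1/2}.
\end{equation}
Put $\underline\rho:=(K-3\ell-1)\lfloor L/2\rfloor(r+1)$. For every $\bs f:[0,1]^{d\times n}\to\R^{d\times n}$ with components in $C^{s,\lambda}$ and every $0<\epsilon<1/2$, there is a Transformer $\bs T$ of this shape with at most
\[
C\epsilon^{-\max\{N/\gamma,\ 1/\underline\rho\}}
\]
parameters such that $\|T_{pq}-f_{pq}\|_{L^\infty([0,1]^{d\times n})}\le\epsilon$ for all $p\in[d]$, $q\in[n]$. All parameters are bounded by $\epsilon^{-C}$, and the dimension vector does not depend on $\epsilon$ or $\bs f$. The constant $C$ does not depend on $\epsilon$, and depends on $\bs f$ only through a bound on its H\"older norm.
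\end{theorem}

\begin{definition}[Saturation order]
The saturation order $\gamma^*$ of a shape is the supremum of those $\gamma=s+\lambda$ for which every $\bs f$ with components in $C^{s,\lambda}$ is approximated uniformly to accuracy $\epsilon$ by Transformers of that shape with $\mathcal O(\epsilon^{-N/\gamma})$ parameters as $\epsilon\to0$.
\end{definition}

\begin{theorem}\label{thm:order}
There are absolute constants $c,C>0$ such that the following hold whenever $S\le N^2$.
\begin{enumerate}
\item[(1)] If $K\ge5$ and $KH\ge9N$, then
\[
c\,NKL\,\kappa(K^2H^2)\le\gamma^*\le C\,NKL\,\kappa(K^2H^2).
\]
\item[(2)] If $L=2$ and $K\to\infty$ with $d,n,H,S$ fixed, then every limit point of
\[
\frac{\gamma^*}{NK\,(N!\,K^2H^2)^{1/N}}
\]
lies in $[N^{-C/N},N^{C/N}]$.
\end{enumerate}
\end{theorem}

The interval in (2) shrinks to the point $1$ as $N$ grows. For fixed $d$ and $n$, part (1) reads
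\[
\gamma^*\asymp L\,K^{1+2/N}H^{2/N}.
\]
The same proof gives this for any fixed $S$, with constants depending on $S$. Two cases are worth recording, both for fixed $d,n,L,S$ and $\gamma\to\infty$.
\begin{itemize}
\item At any fixed length $K\ge5$, the least head number that gives the rate $\epsilon^{-N/\gamma}$ is $\Theta\big(\binom{s+N}{N}^{1/2}\big)$.
\item With one head per layer, the least length that gives this rate is $\Theta(\gamma^{N/(N+2)})$. A ReLU FNN needs $\Omega(\gamma)$ layers.
\end{itemize}

We now turn to regression. We observe $Y_i=f_0(\bs X_i)+\xi_i$ for $i\in[m]$. The $\bs X_i$ are i.i.d.\ with law $\mu$ on $[0,1]^{d\times n}$. The $\xi_i$ are i.i.d.\ centered Gaussian with variance $\sigma^2>0$ and independent of the $\bs X_i$. The target $f_0$ lies in the unit ball of $C^{s,\lambda}$.

Fix a shape with the usual feedforward depth $L=2$, and constants $D\ge1$ and $A\ge4$. For $1\le W\le m$, let $\mathcal F_W$ consist of the functions $f_{tr}\circ T_{11}$, where $\bs T$ has this shape, width at most $W$, intermediate dimensions at most $D$, and parameters bounded by $m^A$. Let $\widehat f$ be any minimizer of $\sum_i(f(\bs X_i)-Y_i)^2$ over $\mathcal F_W$. Write $\|g\|_m^2=\frac1m\sum_ig(\bs X_i)^2$.

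\begin{theorem}\label{thm:reg}
\begin{enumerate}
\item[(1)] Let $\underline\rho$ be as in Theorem \ref{thm:upper} and suppose $\gamma\le N\underline\rho$. If $D$ and $A$ are large enough and $W\asymp(m/\log m)^{N/(2\gamma+N)}$, then with probability $1-\mathcal O(1/m)$,
\[
\|\widehat f-f_0\|_m^2+\|\widehat f-f_0\|_{L^2(\mu)}^2\lesssim\left(\frac{\log m}{m}\right)^{2\gamma/(2\gamma+N)}.
\]
\item[(2)] Let $\mu$ be uniform, and let $\gamma,D,A$ be arbitrary. There is a polynomial $\varphi$ in the unit ball of $C^{s,\lambda}$ with the following property. For every sequence of widths $W=W(m)$ there are targets $f_0=f_{0,m}\in\{0,\varphi\}$ such that, with probability tending to one,
\[
\|\widehat f-f_0\|_m^2\gtrsim m^{-2\overline\rho/(2\overline\rho+1)}(\log m)^{-2}.
\]
\end{enumerate}
\end{theorem}

The minimax rate is $m^{-2\gamma/(2\gamma+N)}$ \cite{stone}. When $\gamma>N\overline\rho$, the bound in (2) exceeds it by a power of $m$. Under the hypotheses of Theorem \ref{thm:order}(1), and for suitable $\ell$ and $r$, the thresholds $N\underline\rho$ and $N\overline\rho$ are within an absolute factor of each other. We stress that (2) concerns the in-sample error.

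\subsection{Our Contributions}

\begin{itemize}
\item We prove that Transformers of any fixed shape saturate, with no assumption on the weights or the dimension vector (Theorem \ref{thm:lower}). We know of no earlier result of this kind for softmax attention.
\item We remove the logarithmic depth from \cite[Theorems 1 and 2]{laisun}. Five attention layers, with one hidden layer per feedforward block, suffice for every smoothness. The growth of the head number in $s$ drops at the same time from $s^{dn}$ to $s^{dn/2}$, which is optimal at fixed depth (Theorems \ref{thm:upper} and \ref{thm:order}).
\item We determine the joint effect of length, feedforward depth and head number up to absolute constants, and show that the same threshold governs least squares (Theorems \ref{thm:order} and \ref{thm:reg}).
\end{itemize}

Several ingredients are borrowed. Counting pieces along lines is the method of \cite{telgarsky,yarotsky}, and o-minimality was applied to neural networks in \cite{macintyre}. The square root comes from polynomial evaluation. Paterson and Stockmeyer \cite{paterson} gave both the baby-step giant-step algorithm and the quadratic parameter count that matches it, and Lovett \cite{lovett} treated several variables. Digit extraction follows \cite{bartlett}, and shifted grids appear in \cite{kolmogorov,lu,laisun}. What is new is that the ReLU layers and the heads contribute as a product. The former set the size of the cells, and the latter set the order of approximation on each cell.

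\subsection{Organization of This Paper}

Section \ref{sec:main} derives the four theorems from three propositions. These are proved in Sections \ref{sec:local}, \ref{sec:construction} and \ref{sec:deviation}. Section \ref{sec:conclusions} lists some remaining questions.

\section{Proofs of Main Results}\label{sec:main}

Outside Section \ref{sec:order}, constants $c,C$ may depend on all fixed quantities, but never on $W$, $\epsilon$ or $m$. Let $\mathcal P_k$ be the space of polynomials on $\R^N$ of degree at most $k$, with the supremum norm $\|\cdot\|$ on $[0,1]^N$. Put
\[
\Delta_k:=\{\bs\nu\in\mathbb N_{\ge0}^N:\nu_1+\dots+\nu_N\le k\},\qquad|\Delta_k|=\dim\mathcal P_k=\binom{k+N}{N}.
\]

\begin{lemma}\label{lem:unisolvent}
Every function on $\Delta_k$ is the restriction of exactly one element of $\mathcal P_k$.
\end{lemma}
\begin{proof}
For $\bs\nu\in\Delta_k$, the polynomial $\prod_a\binom{x_a}{\nu_a}$ equals $1$ at $\bs\nu$. It vanishes at $\bs\nu'\in\Delta_k$ unless $\bs\nu'\ge\bs\nu$ coordinatewise. The evaluation matrix of these polynomials is therefore unitriangular.
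\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

A set or map is \emph{definable} if it is first-order definable in $(\R,+,\cdot,<,\exp)$ with real constants. Any map built from finitely many arithmetic operations and exponentials is definable. This structure is o-minimal \cite{wilkie}, and we need two standard consequences.

\begin{lemma}[{\cite[Chapters 3 and 4]{dries}}]\label{lem:omin}
\begin{enumerate}
\item[(1)] If $Z\subset\R^a\times\R$ is definable, the number of boundary points of $\{t:(\bs z,t)\in Z\}$ is bounded uniformly in $\bs z$.
\item[(2)] If $a<b$, the closure of the range of a definable map from a subset of $\R^a$ to $\R^b$ has dimension at most $a$, and hence Lebesgue measure zero.
\end{enumerate}
\end{lemma}

The next proposition says that widening a Transformer creates more pieces, but does not enlarge the family from which the pieces are drawn. Its proof is in Section \ref{sec:local}.

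\begin{proposition}\label{prop:local}
Put $Q=KHS$, $P=(3nQ+1)(Q+d+1)$ and $\Lambda=(K+1)(L-1)$. There are a definable function $G:\R^P\times\R^N\to\R$ and a constant $C_0\ge1$, depending only on $d$, $n$ and the shape, with the following property. Let $\bs T$ have this shape and width at most $W$, and let $g$ be $T_{11}$ or $f_{tr}\circ T_{11}$. Then $\R^N$ has a finite Borel partition such that
\begin{itemize}
\item on each part, $g=G(\bs\theta,\cdot)$ for some $\bs\theta\in\R^P$;
\item every line can be cut at no more than $C_0W^\Lambda$ points into open intervals, each contained in one part.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $\bs\theta\in\R^P$, $\bs x\in\R^N$ and $h>0$, let $I(\bs\theta,\bs x,h)\in\mathcal P_k$ interpolate $G(\bs\theta,\cdot)$ on $\bs x+h\Delta_k$. By Lemma \ref{lem:unisolvent} this defines a map $I$. It is definable, because its graph is given by the interpolation equations. Since $3nQ+1\le\frac72nQ$, $Q+d+1\le3dQ$ and $N+1\le\frac32N$, we have
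\[
P+N+1\le12NQ^2<\dim\mathcal P_k.
\]
By Lemma \ref{lem:omin}(2), almost every $\varphi\in\mathcal P_k$ has positive distance from the range of $I$. Fix such a $\varphi$.

Let $l_{\bs\nu}$ be the Lagrange basis for $\Delta_k$. Every $\psi\in\mathcal P_k$ satisfies $\psi(\bs y)=\sum_{\bs\nu}\psi(\bs x+h\bs\nu)\,l_{\bs\nu}((\bs y-\bs x)/h)$. For $\bs x\in[0,1]^N$ and $0<h\le1$, this gives $\|\psi\|\le Ch^{-k}\sum_{\bs\nu}|\psi(\bs x+h\bs\nu)|$. Taking $\psi=\varphi-I(\bs\theta,\bs x,h)$, we obtain
\begin{equation}\label{eq:stencil}
\sum_{\bs\nu\in\Delta_k}\big|\varphi(\bs x+h\bs\nu)-G(\bs\theta,\bs x+h\bs\nu)\big|\ge c_1h^k,
\end{equation}
where $c_1>0$ is independent of $\bs\theta$, $\bs x$ and $h$.

Now let $g$ be as in Proposition \ref{prop:local}. Put $h=(4|\Delta_k|C_0W^\Lambda)^{-1}$ and draw $\bs x$ uniformly from $[0,1/2]^N$. Since $kh\le1/2$, we have $\bs x+h\Delta_k\subset[0,1]^N$. For each nonzero $\bs\nu\in\Delta_k$, choose $a$ with $\nu_a\ge1$, and join $\bs x+h\bs\nu$ to $\bs x+h(\bs\nu-\bs e_a)$ by a segment. These segments connect all of $\bs x+h\Delta_k$.

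Conditionally on the coordinates of $\bs x$ other than $x_a$, such a segment lies on a fixed line. It contains a given point of that line with probability at most $2h$. Hence, with probability at least $1-2h|\Delta_k|C_0W^\Lambda=1/2$, the whole set $\bs x+h\Delta_k$ lies in one part of the partition. On this event \eqref{eq:stencil} holds with $g$ in place of $G(\bs\theta,\cdot)$. Taking expectations gives
\[
2^N|\Delta_k|\,\|g-\varphi\|_{L^1}\ge\tfrac12c_1h^k=c\,W^{-\Lambda k}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We first build $N+1$ candidate outputs, together with flags that certify which of them are accurate. The proof of the following proposition is in Section \ref{sec:construction}.

\begin{proposition}\label{prop:construction}
Assume the hypotheses of Theorem \ref{thm:upper}. Let $W=b^{N(s+2)}$, where $b$ is a sufficiently large integer. The layers up to and including $\bs{\mathcal F}_{SA}^{(K-1)}$ can be chosen with $\mathcal O(W)$ parameters, all bounded by $W^C$, and with dimensions independent of $b$ and $\bs f$, so that the following holds. For every $\bs X\in[0,1]^{d\times n}$ and $j\in[n]$, column $j$ of their output contains
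\begin{itemize}
\item the position indicator $\bs\iota=\bs e_j\in\R^n$;
\item flags $\omega_0,\dots,\omega_N\in[0,1]$ with $\max_i\omega_i=1$;
\item numbers $g_{i,pq}$ with $|g_{i,pq}-f_{pq}(\bs X)|\le CW^{-\min\{\gamma/N,\underline\rho\}}$ whenever $\omega_i>0$.
\end{itemize}
\end{proposition}

One hidden layer suffices to merge the candidates, whatever values the uncertified ones take.

\begin{lemma}\label{lem:merge}
Let $|y|\le B$, and let $\omega_0,\dots,\omega_N\ge0$ satisfy $\sum_i\omega_i\ge1$. Suppose $|g_i-y|\le\epsilon$ whenever $\omega_i>0$. Put $U_i=-B+2B\sum_{l<i}\omega_l$ for $0\le i\le N+1$. Then
\[
\Phi:=-B+\sum_{i=0}^N\big[\sigma_R(g_i-U_i)-\sigma_R(g_i-U_{i+1})\big]
\]
satisfies $|\Phi-y|\le\epsilon$.
\end{lemma}
\begin{proof}
The $i$-th summand is nondecreasing in $g_i$, and it vanishes identically if $\omega_i=0$. If every $g_i$ is replaced by the same number $z$, the sum telescopes and $\Phi$ becomes the projection of $z$ onto $[-B,U_{N+1}]$. Thus $\Phi$ lies between the projections of $y-\epsilon$ and $y+\epsilon$ onto an interval that contains $y$.
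\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take the least admissible $b$ for which the error in Proposition \ref{prop:construction} is at most $\epsilon$. Then $W\le C\epsilon^{-\max\{N/\gamma,1/\underline\rho\}}$. Let $B$ bound all $|f_{pq}|$. Block $K-1$ retains $\bs\iota$ and applies Lemma \ref{lem:merge} for each $(p,q)$, producing $\Phi_{pq}$ with $|\Phi_{pq}-f_{pq}(\bs X)|\le\epsilon$. Attention layer $K$ is the identity. With $B'=B+1$, block $K$ outputs in row $p$ the number
\[
-B'+\sum_{q=1}^n\sigma_R\big(\Phi_{pq}+B'-2B'(1-\iota_q)\big),
\]
which equals $\Phi_{pj}$ in column $j$. Spare hidden layers carry values by the identity $x=\sigma_R(x)-\sigma_R(-x)$. These last layers add $\mathcal O(1)$ parameters.
\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}\label{sec:order}

The width of a Transformer is at most its number of parameters. Theorems \ref{thm:lower} and \ref{thm:upper} therefore give $N\underline\rho\le\gamma^*\le N\overline\rho$. Given $\ell$, choose $r$ by $r+1=\kappa\big((\ell H)^2/(4(N+1)^{12})\big)$. Then \eqref{eq:heads} holds if $r\ge1$. Using $S\le N^2$, we get
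\begin{equation}\label{eq:sandwich}
(K-3\ell-1)\Big\lfloor\frac L2\Big\rfloor\,\kappa\Big(\frac{\ell^2H^2}{4(N+1)^{12}}\Big)\le\frac{\gamma^*}{N}\le(K+1)(L-1)\,\kappa\big(12N^5K^2H^2\big)
\end{equation}
whenever $K\ge3\ell+2$ and $\ell H\ge N$.

(1) Take $\ell=\lfloor K/5\rfloor\ge K/9$. Both conditions hold, $K-3\ell-1\ge K/5$, and $\lfloor L/2\rfloor\ge L/3$. For $k\ge1$,
\[
\binom{2k+N}{N}\Big/\binom{k+N}{N}=\prod_{i=1}^N\frac{2k+i}{k+i}\ge\prod_{i=1}^N\frac{2+i}{1+i}=\frac{N+2}2\ge\max\{2,\sqrt{N+1}\}.
\]
Hence $\kappa(2P)\le2\kappa(P)$ and $\kappa((N+1)P)\le4\kappa(P)$ for all $P>0$. It follows that both values of $\kappa$ in \eqref{eq:sandwich} are within an absolute factor of $\kappa(K^2H^2)$.

(2) Take $\ell=\lfloor K/(4N)\rfloor$, which is admissible for large $K$. By \eqref{eq:sandwich} and $\kappa(P)\sim(N!\,P)^{1/N}$, every limit point lies between
\[
\Big(1-\frac3{4N}\Big)\big(64N^2(N+1)^{12}\big)^{-1/N}\quad\text{and}\quad(12N^5)^{1/N}.
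\]
Since $N\ge2$, both numbers lie in $[N^{-C/N},N^{C/N}]$ for an absolute constant $C$. \qed

\subsection{Proof of Theorem \ref{thm:reg}}

Write $\langle\xi,g\rangle_m=\frac1m\sum_i\xi_ig(\bs X_i)$ and $v=W(\log m)/m$. The following standard estimates are proved in Section \ref{sec:deviation}.

\begin{proposition}\label{prop:deviation}
Let $1\le W\le m$ and $|f_0|\le1$. With probability at least $1-C/m$, every $f\in\mathcal F_W$ satisfies
\begin{align}
|\langle\xi,f-f_0\rangle_m|&\le C\sqrt v\,\|f-f_0\|_m+C/m,\label{eq:noise}\\
\|f-f_0\|_{L^2(\mu)}^2&\le2\|f-f_0\|_m^2+Cv.\label{eq:norms}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
We work on the event of Proposition \ref{prop:deviation}.

(1) Apply Theorem \ref{thm:upper} with $\epsilon$ a large constant multiple of $W^{-\gamma/N}$. Since $|f_0|\le1$, truncation does not increase the error. We obtain $f^*\in\mathcal F_W$ with $\|f^*-f_0\|_\infty\le\epsilon$. By minimality of $\widehat f$,
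\[
\|\widehat f-f_0\|_m^2\le\epsilon^2+2\langle\xi,\widehat f-f_0\rangle_m-2\langle\xi,f^*-f_0\rangle_m.
\]
Now \eqref{eq:noise} yields $\|\widehat f-f_0\|_m^2\lesssim\epsilon^2+v$, and \eqref{eq:norms} yields the same bound in $L^2(\mu)$. For the stated $W$, both $\epsilon^2$ and $v$ have the required order.

(2) Theorem \ref{thm:lower} holds for almost every $\varphi\in\mathcal P_k$, so it holds for some $\varphi$ in the unit ball of $C^{s,\lambda}$. Put $W_*=c_*(m/\log m)^{1/(2\overline\rho+1)}$, where $c_*>0$ is a small constant.

If $W\le W_*$, take $f_0=\varphi$. For $c_*$ small enough, Theorem \ref{thm:lower} and \eqref{eq:norms} give
\[
2\|\widehat f-\varphi\|_m^2\ge cW^{-2\overline\rho}-Cv\ge\tfrac c2W_*^{-2\overline\rho},
\]
which is stronger than the claim.

If $W>W_*$, take $f_0=0$ and put $t=\lfloor W/3\rfloor$. With probability at least $1-1/m$, the entries $(\bs X_i)_{11}$, $i\in[m]$, are pairwise at least $m^{-3}$ apart. For each $i\le t$, place a hat function of height $f_{tr}(\xi_i)$ and half-width $m^{-3}$ at $(\bs X_i)_{11}$. Block $0$ realizes their sum, applied to the first row of the input, with $3t$ neurons and weights at most $2m^3$. Let the later layers pass this value on.

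This gives $f^\sharp\in\mathcal F_W$ with $f^\sharp(\bs X_i)=f_{tr}(\xi_i)$ for $i\le t$ and $f^\sharp(\bs X_i)=0$ for $i>t$. Comparing the losses of $\widehat f$ and $f^\sharp$, we find
\[
2\langle\xi,\widehat f\rangle_m\ge2\langle\xi,f^\sharp\rangle_m-\|f^\sharp\|_m^2\ge\frac1m\sum_{i\le t}f_{tr}(\xi_i)^2\ge\frac{cW}m.
\]
The last step holds with probability tending to one by the law of large numbers, since $W_*\to\infty$. Combining this with \eqref{eq:noise}, we obtain for large $m$
\[
\|\widehat f\|_m^2\gtrsim\frac{W^2}{m^2v}\ge\frac{W_*}{m\log m}\gtrsim m^{-2\overline\rho/(2\overline\rho+1)}(\log m)^{-2}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:local}: Local Structure of Transformers}\label{sec:local}

\textbf{Step 1: Define the family of local models.}
Let $\bs\theta\in\R^P$ list the coefficients of $3nQ+1$ affine functions on $\R^{d+Q}$. Give token $j$ a record $\bs R_j\in\R^{d+Q}$. It consists of the column $\bs X_{:,j}$ and one slot of length $S$ for each of the $KH$ heads. All slots start at zero.

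Process the attention layers in order. For each head of the current layer and each token $j$, apply $3S$ previously unused affine functions to $\bs R_j$, obtaining $\bs q_j,\bs k_j,\bs v_j\in\R^S$. When this is done for all heads of the layer, write
\begin{equation}\label{eq:head}
\frac{\sum_{i=1}^n\exp(\bs k_i^\top\bs q_j)\,\bs v_i}{\sum_{i=1}^n\exp(\bs k_i^\top\bs q_j)}
\end{equation}
into the corresponding slot of $\bs R_j$. After the last layer, let $G_j(\bs\theta,\bs X)$ be the remaining affine function evaluated at $\bs R_j$. Each $G_j$ is definable. Put $G=G_1$.

\textbf{Step 2: Freeze the ReLU neurons.}
The \emph{pattern} of an input records, for each hidden neuron of $\bs T$ and each token, whether the preactivation is positive. It also records whether $T_{11}>1$ and whether $T_{11}<-1$. We partition $\R^N$ according to the pattern.

Fix a pattern, and replace each ReLU at each token by multiplication by its recorded bit. Every feedforward block then acts on each token by an affine map, which may depend on the token. An attention layer adds to token $j$ a linear image of the vectors \eqref{eq:head}. By induction over the layers, every coordinate and every preactivation at token $j$ is an affine function of $\bs X_{:,j}$ and the earlier head outputs at token $j$. The same is then true of its queries, keys and values.

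Consequently, every preactivation and output entry of the frozen network at token $j$ has the form $G_j(\bs\theta,\cdot)$. This holds whatever the widths, dimensions and weights of $\bs T$ are. The frozen network agrees with $\bs T$ on inputs having the given pattern. Constants also have the form $G(\bs\theta,\cdot)$, which covers the truncation. This proves the first assertion.

\textbf{Step 3: Count the pieces on a line.}
By Lemma \ref{lem:omin}(1), there is $C_1$ such that every set $\{t:G_j(\bs\theta,\bs x+t\bs u)>0\}$ has at most $C_1$ boundary points. Suppose a line has been cut into open intervals on which the bits of the first $l-1$ hidden layers are constant. On each interval, Step 2 shows that each of the at most $nW$ preactivations of hidden layer $l$ agrees with some $G_j(\bs\theta,\cdot)$. So $C_1nW$ further cuts per interval make the bits of layer $l$ constant as well.

The two truncation bits need at most $2C_1$ more cuts per interval. We end with at most $(1+2C_1)(1+C_1nW)^\Lambda$ intervals, which proves the second assertion. \qed

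\begin{remark}
Letting the head size grow does not prevent saturation. Start from the list of functions $1,x_1,\dots,x_N$. At each attention layer of the frozen network, append the products of the current list with the $n^2H$ attention probabilities of that layer. Every coordinate is a linear combination of the current list, and every logit is a quadratic form in it. Taking the coefficients of these forms as $\bs\theta$ gives Proposition \ref{prop:local} with $P$ and $C_0$ independent of $S$. The proof of Theorem \ref{thm:lower} then gives a finite exponent and a constant that are independent of $S$.
\end{remark}

\section{Proof of Proposition \ref{prop:construction}: Construction of Transformers}\label{sec:construction}

\subsection{Proof of Proposition \ref{prop:construction}}

We use two grids. On a coarse grid with $W$ cells, the target is replaced by a Taylor polynomial whose coefficients are stored in a table. On a much finer grid, located by the ReLU layers, that polynomial is re-expanded to order $r$ as a sum of exponentials. The heads then evaluate this sum. We need four lemmas.

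\begin{lemma}\label{lem:lookup}
Let $W\ge2$. Suppose an affine function is prescribed on each of at most $W$ disjoint compact intervals, which may be points. Then a network with one hidden layer of at most $2W$ ReLU neurons agrees with all of them. If the endpoints, the coefficients and the reciprocals of the gaps are polynomially bounded in $W$, so are its weights.

In particular, let $b^t\le W$. One such layer computes any function of $t$ digits $\chi_1,\dots,\chi_t\in\{0,\dots,b-1\}$. One such layer also computes the product $\chi_1\cdots\chi_t\,\eta$ exactly for all real $\eta\in[-2,2]$.
\end{lemma}
\begin{proof}
Interpolate linearly across the gaps and extend by constants. The result is a constant plus $\sum_ic_i\sigma_R(x-x_i)$, where the $x_i$ are the endpoints and the $c_i$ are the changes of slope.

The integer $j=\sum_i\chi_ib^{i-1}<W$ determines the digits, which gives the first special case. The product is an affine function of $j+\eta/5$ on each interval $[j-2/5,j+2/5]$, which gives the second.
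\end{proof}

The next lemma offsets the logits by a large constant; a similar device is used in \cite{giannou}.

\begin{lemma}\label{lem:exp}
Let $0<\delta<1$. Suppose each token contains its position indicator $\bs\iota$ and the coordinate $\iota_1v$. Let $t$ be a linear function of the coordinates of a token, and suppose $v$ and $t$ are the same for all tokens. Then one head of size one delivers to every token the number
\[
E(v,t):=\frac{ve^t}{1+\delta e^t/(n-1)},\qquad\text{and}\qquad|E(v,t)-ve^t|\le\delta|v|e^{2t}.
\]
\end{lemma}
\begin{proof}
Use the key $\iota_1$, the value $\iota_1v$, and the query $t+(\log\delta)\sum_q\iota_q=t+\log\delta$. The attention weight on token $1$ is $\delta e^t/(\delta e^t+n-1)$. Take the output weight $(n-1)/\delta$.
\end{proof}

\begin{lemma}\label{lem:jet}
There are linear functionals $\phi_{\bs\nu}$ on $\mathcal P_s$, indexed by $\bs\nu\in\Delta_r$, such that for all $\psi\in\mathcal P_s$ and $\|\bs w\|_\infty\le1$,
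\[
\Big|\psi(\bs w)-\sum_{\bs\nu\in\Delta_r}\phi_{\bs\nu}(\psi)\,e^{\bs\nu\cdot\bs w}\Big|\le C\|\psi\|\,\|\bs w\|_\infty^{r+1}.
\]
\end{lemma}
\begin{proof}
The derivative of multi-order $\bs\nu'$ of $e^{\bs\nu\cdot\bs w}$ at the origin is $\bs\nu^{\bs\nu'}$. By Lemma \ref{lem:unisolvent}, the matrix $(\bs\nu^{\bs\nu'})_{\bs\nu,\bs\nu'\in\Delta_r}$ is invertible. We can therefore choose the coefficients, linearly in $\psi$, to match all derivatives of order at most $r$ at the origin. Taylor's theorem gives the bound.
\end{proof}

The last lemma is the source of the square root. Lovett's splitting of monomials \cite{lovett} has an overhead polynomial in both $N$ and $r$. We need an overhead independent of $r$, and prove this version in Section \ref{sec:sumset}.

\begin{lemma}\label{lem:sumset}
There are sets $\mathcal A,\mathcal B\subset\Delta_r$, each of size at most $2(N+1)^4|\Delta_r|^{1/2}$, such that every $\bs\nu\in\Delta_r$ can be written as $\bs\alpha(\bs\nu)+\bs\beta(\bs\nu)$ with $\bs\alpha(\bs\nu)\in\mathcal A$ and $\bs\beta(\bs\nu)\in\mathcal B$.
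\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:construction}]
Put
\[
u=N(s+2),\quad J=(K-3\ell-1)\lfloor L/2\rfloor,\quad h=W^{-J},\quad\tau=\frac1{4(N+1)},\quad\delta=h^{r+1}.
\]
Thus $W=b^u$ and $\delta=W^{-\underline\rho}$. All digits below are in base $b$.

Each token carries a list of coordinates whose length is independent of $b$ and $\bs f$. Earlier coordinates are always retained, using $x=\sigma_R(x)-\sigma_R(-x)$. Heads write into coordinates that were initialized to zero by a feedforward block. Heads of size one are padded with zeros to size $S$, and unused heads have $\bs W_O=\bs0$.

A \emph{stage} is a hidden layer with $\mathcal O(W)$ neurons that appends new coordinates to the list. A block of depth $L$ holds $\lfloor L/2\rfloor$ stages in its odd-numbered hidden layers, while the even-numbered ones only carry the list. No two wide layers are adjacent, so each stage costs $\mathcal O(W)$ parameters. Layers not mentioned below act as the identity.

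\textbf{Step 1: Give every token the whole input} (block $0$ and attention layers $1,\dots,\ell$).

This step is as in \cite[Lemma 8]{laisun}. The embedding appends $\bs\iota$ to each column. At token $j$, block $0$ computes $\sigma_R(X_{pj}+\iota_q-1)$ for every $(p,q)$. This equals $X_{pq}$ if $j=q$, and zero otherwise. A head with zero logits and output weight $n$ then delivers $X_{pq}$ to all tokens. This uses $N\le\ell H$ heads.

Let $\bs y=\bs X/2\in[0,1/2]^N$. For $0\le i\le N$, define the shifted point
\[
\bs t^{(i)}=\bs y+\frac{ih}{N+1}\bs1\in[0,1)^N.
\]
Steps 2 to 6 are carried out for each $i$ with separate coordinates, neurons and heads. Put $\zeta_{ia}=\dist(t^{(i)}_a/h,\mathbb Z)$, and call $i$ \emph{valid} if $\zeta_{ia}>\tau$ for all $a\in[N]$.

\textbf{Step 2: Locate the fine cell} (the $J$ stages in blocks $\ell,\dots,K-2\ell-2$).

One stage computes the sawtooth $t\mapsto\dist(Wt,\mathbb Z)$ on $[0,1]$. Its $J$-fold iterate is $t\mapsto\dist(t/h,\mathbb Z)$. Thus all $\zeta_{ia}$ are computed exactly, for every input. In the blocks of Steps 3 and 5 we compute the inner and the outer layer, respectively, of
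\[
\omega_i:=\sigma_R\Big(1-\sum_{a=1}^N\sigma_R(2-\zeta_{ia}/\tau)\Big).
\]
If $\omega_i>0$, then $i$ is valid. For fixed $a$, the $N+1$ numbers $t_a^{(i)}/h$ are spaced $4\tau$ apart modulo one, so $\zeta_{ia}<2\tau$ for at most one $i$. There are only $N$ coordinates, so some $i$ has $\omega_i=1$. The flags therefore have the required properties, and from now on we need only analyze a valid $i$.

Fix $a$, and let $t_l$ be the fractional part of $W^lt_a^{(i)}$. For $0\le l<J$, validity implies that $t_l$ lies in one of the intervals
\[
[j/W+\tau h,\ (j+1)/W-\tau h],\qquad0\le j<W.
\]
On this interval the first $u$ digits of $t_l$ are constant, and $t_{l+1}=Wt_l-j$. By Lemma \ref{lem:lookup}, one stage computes these digits and $t_{l+1}$ from $t_l$.

After $J$ stages we know the first $Ju$ digits of each $t_a^{(i)}$. The corner $\bs z=h\lfloor\bs t^{(i)}/h\rfloor$ is a linear function of these digits. Hence $\bs w:=\bs y-\bs z$ is a linear function of the list, and $\|\bs w\|_\infty\le h$.

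\textbf{Step 3: Look up the Taylor coefficients} (block $K-2\ell-1$).

The first $s+2$ digits of the $N$ coordinates of $\bs t^{(i)}$ specify one of $W$ coarse cells of side $W^{-1/N}$. The lower corner of this cell is within $W^{-1/N}$ of $\bs y$ in the maximum norm. The same holds for the projection of that corner onto $[0,1/2]^N$.

Fix $(p,q)$, and take the degree-$s$ Taylor polynomial of $f_{pq}(2\,\cdot)$ at the projected corner. Its error at $\bs y$ is at most $CW^{-\gamma/N}$. Its coefficients in the monomial basis lie in a fixed interval $[-C_2,C_2]$. Round each coefficient to the form
\[
-C_2+2C_2\sum_{l=1}^{(s+1)(s+2)}\chi_lb^{-l},\qquad\chi_l\in\{0,\dots,b-1\},
\]
with error at most $2C_2W^{-(s+1)/N}$. The rounded polynomial $\Pi$ satisfies
\begin{equation}\label{eq:taylor}
|\Pi(\bs y)-f_{pq}(\bs X)|\le CW^{-\gamma/N}.
\end{equation}
Each coefficient digit is a function of the $u$ digits that specify the coarse cell. By Lemma \ref{lem:lookup}, one stage computes all of them.

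Put $c_{\bs\nu}=\phi_{\bs\nu}(\Pi(\bs z+\cdot))$. Then $|c_{\bs\nu}|\le C$, and Lemma \ref{lem:jet} gives
\begin{equation}\label{eq:reexpand}
\Big|\Pi(\bs y)-\sum_{\bs\nu\in\Delta_r}c_{\bs\nu}e^{\bs\nu\cdot\bs w}\Big|\le C\delta.
\end{equation}
Each $c_{\bs\nu}$ is linear in the coefficients of $\Pi$ and has degree at most $s$ in $\bs z$. It is therefore a polynomial of degree at most $s+1$ in the digits already computed. The number of its monomials and the size of its coefficients are bounded independently of $b$.

If $r=0$, the sum in \eqref{eq:reexpand} is just $c_{\bs0}$. We compute it in block $K-\ell-1$ by Lemma \ref{lem:lookup} and take it as $g_{i,pq}$, with no further heads. In the remaining steps we assume $r\ge1$.

\textbf{Step 4: Compute the baby steps} (attention layers $K-2\ell,\dots,K-\ell-1$).

For each $\bs\alpha\in\mathcal A$, Lemma \ref{lem:exp} delivers $\eta_{\bs\alpha}:=E(1,\bs\alpha\cdot\bs w)$ to all tokens. For large $b$ we have $e^{rh}\le2$, so
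\[
0<\eta_{\bs\alpha}\le2,\qquad|\eta_{\bs\alpha}-e^{\bs\alpha\cdot\bs w}|\le4\delta.
\]
Over all $i$, this uses $(N+1)|\mathcal A|\le\ell H$ heads, by \eqref{eq:heads} and Lemma \ref{lem:sumset}.

\textbf{Step 5: Multiply by the coefficients} (block $K-\ell-1$).

For $\bs\beta\in\mathcal B$, put
\[
v_{\bs\beta}:=\sum_{\bs\nu\in\Delta_r:\ \bs\beta(\bs\nu)=\bs\beta}c_{\bs\nu}\,\eta_{\bs\alpha(\bs\nu)}.
\]
The quantity $\iota_1v_{\bs\beta}$ is a linear combination of boundedly many terms. Each term is some $\eta_{\bs\alpha}$ times a product of at most $s+2\le u$ digits, where we count $\iota_1$ as a digit. By Lemma \ref{lem:lookup}, one stage computes all $\iota_1v_{\bs\beta}$ exactly. Thus the $|\Delta_r|$ multiplications by input-dependent coefficients consume no heads.

\textbf{Step 6: Compute the giant steps} (attention layers $K-\ell,\dots,K-1$).

By Lemma \ref{lem:exp}, a group of $|\mathcal B|$ heads writing into a common coordinate produces
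\[
g_{i,pq}:=\sum_{\bs\beta\in\mathcal B}E(v_{\bs\beta},\bs\beta\cdot\bs w).
\]
Over all $i,p,q$, this uses $(N+1)N|\mathcal B|\le\ell H$ heads. Since $|v_{\bs\beta}|\le C$ and $e^{\bs\alpha(\bs\nu)\cdot\bs w}e^{\bs\beta(\bs\nu)\cdot\bs w}=e^{\bs\nu\cdot\bs w}$, we have
\[
\Big|g_{i,pq}-\sum_{\bs\nu\in\Delta_r}c_{\bs\nu}e^{\bs\nu\cdot\bs w}\Big|\le C\delta.
\]
Together with \eqref{eq:taylor} and \eqref{eq:reexpand}, this gives $|g_{i,pq}-f_{pq}(\bs X)|\le C(W^{-\gamma/N}+W^{-\underline\rho})$ for every valid $i$.

Finally, the numbers of stages, heads and coordinates are independent of $b$. All table entries, reciprocal gaps and attention parameters are polynomially bounded in $W$. This gives the stated parameter count and weight bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sumset}}\label{sec:sumset}

Let $n_j(t)=\binom{t+j}{j}$ be the number of vectors in $\mathbb N_{\ge0}^j$ with sum at most $t$. Concatenating vectors shows that $n_i(t)\,n_j(t')\le n_{i+j}(t+t')$. Put
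\[
g=\lfloor r/N\rfloor+1,\qquad r'=r+g-1,\qquad V=n_N(r').
\]
Since $r'\le r(1+1/N)$, we have $V\le(1+1/N)^N|\Delta_r|\le e|\Delta_r|$.

Given $\bs\nu\in\Delta_r$, let $t_j$ be $\nu_1+\dots+\nu_j$ rounded up to a multiple of $g$, with $t_0=0$. Then $t_j\in\{0,g,\dots,Ng\}$ and $\nu_{j+1}+\dots+\nu_N\le r'-t_j$. Let $j\in[N]$ be the largest index with $n_{j-1}(t_{j-1})\le\sqrt V$. The index $j=1$ qualifies, so $j$ exists. Put
\[
a=n_{j-1}(t_{j-1}),\qquad a'=n_{N-j}(r'-t_j).
\]
If $j=N$, then $a'=1$. If $j<N$, then $n_j(t_j)>\sqrt V$ and $n_j(t_j)\,a'\le V$. In both cases $a'\le\sqrt V$. Moreover, since $t_{j-1}\le t_j$,
\[
aa'\le n_{N-1}(r')=\frac{NV}{r'+N}.
\]
Let $M=\lceil\sqrt V/a\rceil$, write $\nu_j=\nu'+M\nu''$ with $0\le\nu'<M$, and set
\[
\bs\alpha(\bs\nu)=(\nu_1,\dots,\nu_{j-1},\nu',0,\dots,0),\qquad\bs\beta(\bs\nu)=(0,\dots,0,M\nu'',\nu_{j+1},\dots,\nu_N).
\]
The triple $(j,t_{j-1},t_j)$ determines $a$, $a'$ and $M$. For a fixed triple, $\bs\alpha(\bs\nu)$ takes at most $aM\le2\sqrt V$ values. The number of values of $\bs\beta(\bs\nu)$ is at most
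\[
a'\Big(1+\frac rM\Big)\le\sqrt V+\frac{raa'}{\sqrt V}\le(N+1)\sqrt V.
\]
There are at most $N(N+1)^2$ triples. Let $\mathcal A$ and $\mathcal B$ be the ranges of $\bs\alpha$ and $\bs\beta$. Each has at most $N(N+1)^3\sqrt{e|\Delta_r|}\le2(N+1)^4|\Delta_r|^{1/2}$ elements. \qed

\section{Proof of Proposition \ref{prop:deviation}}\label{sec:deviation}

After padding with zeros, $\mathcal F_W$ is the image of a cube of side $2m^A$ and dimension at most $CW$. ReLU and softmax are globally Lipschitz, and $W\le m$. So if the input and parameters of a layer are polynomially bounded in $m$, then so are its output and its Lipschitz constant in the input and parameters jointly. The number of layers is fixed. Hence the map from parameters to functions is $m^C$-Lipschitz for the supremum norm; compare \cite[Lemma 4]{laisun}. In particular, $\mathcal F_W$ is compact and has an $m^{-2}$-net $\mathcal G\subset\mathcal F_W$ with $\log|\mathcal G|\le CW\log m=Cmv$.

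Given the $\bs X_i$, the variable $\langle\xi,g-f_0\rangle_m$ is centered Gaussian with variance $\sigma^2\|g-f_0\|_m^2/m$. By a union bound, with probability at least $1-1/m$,
\[
|\langle\xi,g-f_0\rangle_m|\le C\sqrt v\,\|g-f_0\|_m\qquad\text{for all }g\in\mathcal G.
\]
By Chebyshev's inequality, $\frac1m\sum_i\xi_i^2\le2\sigma^2$ with probability at least $1-2/m$. Passing from $f$ to a nearest $g\in\mathcal G$ then costs at most $C(1+\sqrt v)m^{-2}\le C/m$. This proves \eqref{eq:noise}.

The variables $(g-f_0)^2(\bs X_i)$ lie in $[0,4]$, and their variance is at most four times their mean. By Bernstein's inequality and a union bound, with probability at least $1-1/m$,
\[
\|g-f_0\|_{L^2(\mu)}^2\le\|g-f_0\|_m^2+C\sqrt v\,\|g-f_0\|_{L^2(\mu)}+Cv\qquad\text{for all }g\in\mathcal G.
\]
The middle term is at most $\frac12\|g-f_0\|_{L^2(\mu)}^2+Cv$. Passing from $g$ to $f$ changes each squared norm by $\mathcal O(m^{-2})$. This proves \eqref{eq:norms}. \qed

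\section{Conclusions}\label{sec:conclusions}

A standard Transformer of fixed shape behaves like a spline method. Its ReLU layers determine how fast the mesh shrinks as the width grows, and its heads determine the order of the pieces. The saturation order is the product of the two, and least squares has a threshold of the same order.

Several questions remain. Our construction uses a dimension vector that is independent of the accuracy but grows with the smoothness and the shape, and we do not know the saturation order for a small prescribed dimension vector. We have not determined the dependence on very large head sizes, or the effect of bounding the weights by a constant. The hard polynomials of Theorem \ref{thm:lower} are generic, and an explicit example is lacking. Finally, Theorem \ref{thm:reg}(2) bounds the in-sample error. The out-of-sample error of wide least squares fits beyond the saturation order remains open.

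\end{document}
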